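# A Short Proof of the Error Bounds for the Generalized Randomized SVD

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the randomized singular value decomposition (rSVD) with Gaussian test vectors of arbitrary covariance. Rathnashyam, Boullé, and Townsend [12] base their analysis of adaptive sampling on a pair of Frobenius and spectral norm bounds for this method, their Theorem 5. That theorem is false as printed, so it cannot be proved at its printed strength. We identify three necessary corrections and give a short, self-contained proof of the corrected theorem. The result keeps the printed constants, needs no logarithmic factor, and has a smaller failure probability. Both norms follow from one lemma, proved by computing the volume of an ellipsoid. The argument avoids the Chevet–Gordon inequality, Gaussian concentration, and the pseudoinverse tail bounds used in earlier proofs.

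## 1 Introduction

The generalized rSVD approximates a matrix $A$ by projecting it onto the range of $A\Omega$, where the columns of $\Omega$ are drawn from $\mathcal N(0,C)$. Its error is the subject of [12, Theorem 5]. We regard this as the main theorem of [12], since the adaptive bounds there are derived from it.

The usual analysis cancels the top $k$ singular directions simultaneously with a pseudoinverse. It must then control the norm of a product of random matrices. We cancel one direction at a time, each with its own best combination of test vectors. The cost for one direction is the radius of a random ellipsoid divided by a chi variable. The volume of the ellipsoid controls that radius, and averaging over directions gives both norms.

**Main Contributions.**

1. We prove Frobenius and spectral tail bounds for every covariance that is nonsingular on the top right singular space (Theorem 1). The whole proof is in Appendices A.1, A.2, and B.
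2. We deduce a corrected form of [12, Theorem 5] (Corollary 2), and show by counterexamples that each correction is needed (Proposition 3).
3. We recover the adaptive bound [12, Theorem 8] under an explicit hypothesis (Corollary 4). We also disprove [12, Theorem 10] and give a Frobenius norm substitute (Proposition 5).

## 2 Background and related works

Halko, Martinsson, and Tropp [7] analyzed the case $C=I$, and Boullé and Townsend [1] treated general $C$. Diouane et al. [3] and Persson, Boullé, and Kressner [11] sharpened the general bounds by regressing the trailing part of $\Omega$ on its leading part.

The closest earlier result is [11, Theorem 2.3 and Remark 2.4], which has the simplest proof we know of comparable tail bounds in both norms. After a deterministic bound and the regression, that proof uses four probabilistic results:

- the Chevet–Gordon inequality;
- concentration of Lipschitz functions of a Gaussian matrix;
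- a tail bound for the Frobenius norm of a Gaussian pseudoinverse;
- a tail bound for its spectral norm, which goes back to the Wishart eigenvalue density [2].

We keep the regression and use none of these four results. Our tools are polar coordinates, Hadamard's inequality, and three scalar moment calculations.

Short proofs are known for parts of the problem. The deterministic bound and the mean-square Frobenius bound are already simple; see [5]. Lynch-Davies and Webb [9, Theorem 2.26] give a short Frobenius tail bound for general $C$, but its factor does not tend to one as the oversampling grows. Yang [15, Lemma 3.2] bounds low Frobenius moments for $C=I$ by Minkowski's inequality.

Several of our steps are borrowed. Restricting to the kernel of all but one row of a Gaussian matrix is the classical way to compute the diagonal of an inverse Wishart matrix. Summing such terms in $L^{p/2}$ appears in the appendix of [7]. Bounding an operator norm by a random probe is an idea of Dixon [4], also used by Sankar, Spielman, and Teng [13]. Links between Gaussian determinants and ellipsoid volumes are classical; see [8]. What we have not seen elsewhere is Lemma 6 and its use in place of the pseudoinverse.

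## 3 Sampling Model

Fix $A\in\mathbb R^{m\times n}$, a target rank $1\le k<n$, and an integer oversampling parameter $p\ge2$. A *round with covariance* $C\succeq0$ draws $\Omega\in\mathbb R^{n\times(k+p)}$ with independent $\mathcal N(0,C)$ columns. It returns $PA$, where $P=QQ^*$ is the orthogonal projector onto $\operatorname{range}(A\Omega)$.

In *adaptive sampling*, round $i$ draws $\Omega^{(i)}$ with a covariance $C_i$ determined by the earlier rounds. We write $P_i$ for the projector onto the range of $A[\Omega^{(1)},\dots,\Omega^{(i)}]$. The residuals are $R_0=A$ and $R_i=(I-P_i)A$.

We work over the reals. Appendix A.2 also covers complex $A$ with complex Gaussian test vectors. The statement in [12] pairs complex $A$ with real $\Omega$, although its proof treats the rotated test matrix as real. We do not treat that mixed case.

## 4 Theoretical Analysis

This section states the results. Their proofs are in Appendix A.

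### 4.1 Notation

Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $A$, padded with zeros if necessary. Let $V=[V_k,V_\perp]$ be an orthogonal matrix of right singular vectors, and put $\Sigma_\perp=\operatorname{diag}(\sigma_{k+1},\dots,\sigma_n)$. We write $X_j$ for the rank-$j$ truncated SVD of a matrix $X$, and $\tau_j(X)=\|X-X_j\|_F^2$. The index $\xi$ ranges over $\{2,F\}$. For a scalar random variable, $\|Y\|_{L^q}=(\mathbf E|Y|^q)^{1/q}$.

Partition
$$V^*CV=\begin{bmatrix}K_{11}&K_{12}\\K_{21}&K_{22}\end{bmatrix}.$$
As in [12], the $k\times k$ block $K_{11}$ is assumed invertible. Define
$$H=K_{11}^{-1},\qquad T=K_{21}H,\qquad S=K_{22}-K_{21}HK_{12},\qquad \eta=\|\Sigma_\perp S^{1/2}\|_F .$$
Since $0\preceq S\preceq K_{22}$, we have $\eta\le\|\Sigma_\perp\|_F\|K_{22}\|_2^{1/2}$.

### 4.2 Generalized Randomized SVD

**Theorem 1.** *Consider one round with covariance $C$, and set*
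$$\Delta_F=\eta\sqrt{\frac{e\operatorname{Tr}H}{p}},\qquad \Delta_2=\frac{e\,\eta}{p}\sqrt{\operatorname{Tr}H+p\|H\|_2}.$$
*For each $\xi\in\{2,F\}$ and $t\ge1$, with probability at least $1-t^{-p}$,*
$$\|A-PA\|_\xi^2\le\|A-PA_k\|_\xi^2\le\|\Sigma_\perp\|_\xi^2+\big(\|\Sigma_\perp T\|_\xi+t\Delta_\xi\big)^2 .$$

To compare this with [12], let $\Lambda=\log((n-k)(k+p)/\delta)$ and
$$\alpha_F=\sqrt{\frac{6\|K_{22}\|_2\operatorname{Tr}H}{p+1}},\qquad \alpha_2=\sqrt{2\|K_{22}\|_2\|H\|_2}\;\frac{e\sqrt{k+p}}{p+1}.$$
The claim of [12, Theorem 5] is that for $p\ge4$, with probability at least $1-\delta-t^{-p}$,
$$\|A-PA\|_\xi\le\|\Sigma_\perp\|_\xi\big(1+\sqrt{t\Lambda}\,\alpha_\xi\big),\qquad \xi\in\{2,F\}.\tag{1}$$
The corrected version involves the stable rank $s=\|\Sigma_\perp\|_F^2/\|\Sigma_\perp\|_2^2$ of the tail. We set $s=1$ if the tail vanishes.

**Corollary 2.** *For $p\ge4$ and $t\ge1$, with probability at least $1-t^{-p}$, both of the following hold:*
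$$\|A-PA\|_F\le\|\Sigma_\perp\|_F\big(1+\|T\|_2+t\,\alpha_F\big),$$
$$\|A-PA\|_2\le\|\Sigma_\perp\|_2\big(1+\|T\|_2+t\sqrt s\,\alpha_2\big).$$

Both $\Lambda$ and $\delta$ have disappeared. There are three other changes: the term $\|T\|_2$, the factor $\sqrt s$, and $t$ in place of $\sqrt t$. Each example below isolates one of them.

**Proposition 3.** *The claim (1) fails in each of the following regimes, already for $k=1$.*

- *(a) In both norms, with probability one, for a covariance with $K_{21}\neq0$ and large $p$.*
- *(b) In the spectral norm, for $C=I$, fixed $p,t,\delta$ with $\delta+t^{-p}<1$, and large $n$.*
- *(c) In both norms, for $C=I$, $n=p+2$, $\delta=t^{-p}$, and large $t$.*

Item (c) is only a slip in an exponent. Item (a) arises because the proof in [12] treats $V_k^*\Omega$ and $V_\perp^*\Omega$ as independent. Item (b) arises from the spectral case of [12, Proposition 20], which would give a standard Gaussian vector in $\mathbb R^n$ length $O(\sqrt{\log n})$.

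When $K_{21}=0$, Theorem 1 with $t=2$ gives [12, Corollary 6] without its logarithm. If $p\ge(4e/\epsilon)\|K_{22}\|_2\operatorname{Tr}H$, then $\|A-PA\|_F^2\le(1+\epsilon)\tau_k(A)$ with probability at least $1-2^{-p}$.

### 4.3 General Adaptive Sampling

The statements of [12, Theorems 8 and 9] leave $\epsilon$ unspecified. The argument there requires each round to be $(1+\epsilon)$-accurate on the current residual, and we make this explicit.

Fix $\epsilon>0$ and $t\ge1$. Call $C$ *admissible* for a matrix $X$ if, with all quantities computed from the SVD of $X$, the block $K_{11}$ is invertible and
$$\|\Sigma_\perp T\|_F+t\Delta_F\le\sqrt\epsilon\,\|\Sigma_\perp\|_F .$$
For example, $C=I$ is admissible for every $X$ once $p\ge et^2k/\epsilon$.

**Corollary 4.** *Suppose that $C_i$ is admissible for $R_{i-1}$ for $i=1,\dots,r$. With probability at least $1-rt^{-p}$,*
$$\|A-P_rA\|_F^2\le(1+\epsilon)\tau_{rk}(A)+\epsilon\sum_{i=1}^{r-1}(1+\epsilon)^{r-i}\tau_{ik}(A).$$

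For $r=2$ this is the inequality of [12, Theorem 8]. For general $r$ it is that of [12, Theorem 9], with a missing factor $1+\epsilon$ restored on the first term. The passage from one round to many is due to Paul, Magdon-Ismail, and Drineas [10].

### 4.4 Analysis of the Covariance Update

Algorithm 1 of [12] takes the second covariance to be the projector onto the row space of $P_1A$. Its Theorem 10 claims that the resulting error is at most a multiple of $\|A-A_{2k}\|_\xi$.

**Proposition 5.** *Consider two rounds with $C_1=I$, $p\ge4$, and $2k\le n$.*

*(a) Let $C_2$ be the projector onto the row space of $P_1A$. If $p<k$ and $A$ is an orthogonal projector of rank $2k$, then $\|A-P_2A\|_\xi\ge1$, although $A=A_{2k}$. The rank hypotheses of [12, Theorem 10] hold almost surely.*

*(b) If instead $C_2=C$ is fixed in advance, then for $t\ge1$, with probability at least $1-2t^{-p}$,*
$$\|A-P_2A\|_F\le\sqrt{1+et^2k/p}\;\big(1+\|T\|_2+t\alpha_F\big)\,\|A-A_{2k}\|_F .$$

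## 5 Conclusions

Treating one direction at a time reduces both error bounds for the generalized rSVD to the volume of an ellipsoid. This proves the corrected main theorem of [12] by elementary means. It also removes a term from the classical spectral bound for $C=I$ (Appendix C). Our counterexamples concern the stated guarantees of [12] and do not bear on its experiments.

## References

[1] N. Boullé and A. Townsend. A generalization of the randomized singular value decomposition. In *International Conference on Learning Representations*, 2022.

[2] Z. Chen and J. J. Dongarra. Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.*, 27(3), 2005.

[3] Y. Diouane, S. Gürol, A. Scotto Di Perrotolo, and X. Vasseur. A general error analysis for randomized low-rank approximation methods. arXiv:2206.08793, 2022.

[4] J. D. Dixon. Estimating extremal eigenvalues and condition numbers of matrices. *SIAM J. Numer. Anal.*, 20(4), 1983.

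[5] E. N. Epperly, D. Kressner, and Y. Nakatsukasa. Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157, 2026.

[6] E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

[7] N. Halko, P. G. Martinsson, and J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.*, 53(2):217–288, 2011.

[8] Z. Kabluchko and D. Zaporozhets. Random determinants, mixed volumes of ellipsoids, and zeros of Gaussian random fields. arXiv:1206.0371, 2012.

[9] M. Lynch-Davies and M. Webb. Sketching outside the Hilbert space for the infinite-dimensional randomised SVD. arXiv:2610.31333, 2026.

[10] S. Paul, M. Magdon-Ismail, and P. Drineas. Column selection via adaptive sampling. In *Advances in Neural Information Processing Systems*, 2015.

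[11] D. Persson, N. Boullé, and D. Kressner. Randomized Nyström approximation of non-negative self-adjoint operators. arXiv:2404.00960, version of December 2024.

[12] A. Rathnashyam, N. Boullé, and A. Townsend. Adaptive sampling for low-rank matrix approximation in the matrix-vector product model. Preprint.

[13] A. Sankar, D. A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 28(2), 2006.

[14] R. Witten and E. Candès. Randomized algorithms for low-rank matrix factorizations: sharp performance bounds. arXiv:1308.5697, 2013.

[15] Y. Yang. When do sketches achieve Gaussian accuracy in randomized SVD? A geometric perspective. arXiv:2611.40805, 2026.

## A Proofs

Write $\gamma_p$ for the $L^p$ norm of a standard normal variable, and $\chi_d$ for the length of a standard Gaussian vector in $\mathbb R^d$.

### A.1 The cost of one direction

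**Lemma 6.** *Let $G\in\mathbb R^{k\times(k+p)}$ be standard Gaussian. Let $Z\in\mathbb R^{m\times(k+p)}$ be independent of $G$, with i.i.d. centered Gaussian columns of mean squared length $\eta^2$. For fixed $y\in\mathbb R^k$, put $D(y)=\min\{\|Zc\|_2:Gc=y\}$. Then*
$$\|D(y)\|_{L^q}\le\eta\,\|y\|_2\,\|1/\chi_{p+1}\|_{L^q}\qquad(1\le q\le p).$$

**Proof.** By scaling and rotation invariance, take $y=e_1$. Condition on the last $k-1$ rows of $G$, and let the $p+1$ columns of $N$ be an orthonormal basis of their kernel. Then $g=N^*G^*e_1$ is standard Gaussian in $\mathbb R^{p+1}$. The matrix $ZN$ is independent of $g$, and its columns are i.i.d. with the same law as those of $Z$. Substituting $c=Nb$ gives
$$D(e_1)=\min\{\|ZNb\|_2:g^*b=1\}.$$

If the covariance of the columns has rank at most $p$, then $ZN$ has a nonzero null vector. This vector is almost surely not orthogonal to $g$, so $D(e_1)=0$.

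Otherwise $W=(ZN)^*ZN$ is almost surely invertible. By Cauchy–Schwarz,
$$D(e_1)=(g^*W^{-1}g)^{-1/2}=\frac{\rho}{\|g\|_2},\qquad\text{where }\ \rho=(\theta^*W^{-1}\theta)^{-1/2},\quad\theta=\frac g{\|g\|_2}.$$
Let $B$ be the unit ball of $\mathbb R^{p+1}$. Then $\rho$ is the radius of the ellipsoid $W^{1/2}B$ in the uniformly random direction $\theta$. Polar coordinates and Hadamard's inequality give
$$\mathbf E_\theta\,\rho^{p+1}=\frac{\operatorname{vol}(W^{1/2}B)}{\operatorname{vol}(B)}=\sqrt{\det W}\le\prod_{j=1}^{p+1}\|ZNe_j\|_2 .$$
The factors are independent, and each has mean at most $\eta$. Hence $\|\rho\|_{L^q}\le\|\rho\|_{L^{p+1}}\le\eta$. Since $\|g\|_2\sim\chi_{p+1}$ is independent of $\rho$, the lemma follows. ∎

### A.2 Proof of Theorem 1

**Proof.** Put
$$\Omega_k=V_k^*\Omega,\qquad G=H^{1/2}\Omega_k,\qquad Z=AV_\perp(V_\perp^*\Omega-T\Omega_k).$$
The columns of $V_\perp^*\Omega-T\Omega_k$ have covariance $S$. They are uncorrelated with $\Omega_k$, hence independent of it. So $G$ and $Z$ satisfy the hypotheses of Lemma 6.

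Let $M=(I-P)A(V_k+V_\perp T)$. Applying $I-P$ to the identity $A\Omega=A(V_k+V_\perp T)\Omega_k+Z$ gives $M\Omega_k=-(I-P)Z$. Thus $\|Mx\|_2\le\|Zc\|_2$ whenever $\Omega_kc=x$, which says that $\|Mx\|_2\le D(H^{1/2}x)$. By Lemma 6 and Lemma 7(ii), every fixed $x\in\mathbb R^k$ satisfies
$$\mathbf E\|Mx\|_2^p\le(\eta/\gamma_p)^p\,(x^*Hx)^{p/2}.\tag{2}$$

*Frobenius norm.* Apply the triangle inequality in $L^{p/2}$ to $\|M\|_F^2=\sum_i\|Me_i\|_2^2$. By (2) and Lemma 7(i),
$$\big(\mathbf E\|M\|_F^p\big)^{2/p}\le(\eta/\gamma_p)^2\operatorname{Tr}H\le\Delta_F^2 .$$

*Spectral norm.* Let $z\in\mathbb R^k$ be an independent standard Gaussian vector, and let $v$ be a top right singular vector of $M$. Since $\|Mz\|_2\ge\|M\|_2|v^*z|$, we have $\gamma_p^p\|M\|_2^p\le\mathbf E_z\|Mz\|_2^p$. Average over $\Omega$, apply (2) for each $z$, and use Lemma 7(i) and (iii):
$$\big(\mathbf E\|M\|_2^p\big)^{2/p}\le\frac{\eta^2}{\gamma_p^4}\,\|z^*Hz\|_{L^{p/2}}\le\Delta_2^2 .$$

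*Conclusion.* By Markov's inequality, $\|M\|_\xi\le t\Delta_\xi$ with probability at least $1-t^{-p}$. We also have
$$(A-PA_k)V=\big[\,M-(I-P)AV_\perp T,\ \ AV_\perp\,\big].$$
Both norms satisfy $\|[X,Y]\|_\xi^2\le\|X\|_\xi^2+\|Y\|_\xi^2$, so
$$\|A-PA_k\|_\xi^2\le\|\Sigma_\perp\|_\xi^2+\big(\|\Sigma_\perp T\|_\xi+\|M\|_\xi\big)^2.\tag{3}$$
The first inequality of the theorem holds because $A-PA=(I-P)(A-PA_k)$. ∎

**The complex case.** Theorem 1 also holds for complex $A$ and circularly symmetric complex Gaussian $\Omega$. Run the same proof with moments of order $2p$, making the following substitutions.

- The ellipsoid has real dimension $2p+2$, so $\mathbf E\rho^{2p+2}=\mathbf E\det W\le\eta^{2p+2}$.
- The variables $\|g\|_2^2$ and $|v^*z|^2$ are Gamma distributed with shapes $p+1$ and $1$. Hence $\mathbf E\|g\|_2^{-2p}=1/p!$ and $\mathbf E|v^*z|^{2p}=p!$. So $\gamma_p^2$ is replaced by $(p!)^{1/p}\ge p/e$.
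- As a quadratic form in real standard Gaussians, $z^*Hz$ has trace $\operatorname{Tr}H$ and norm $\|H\|_2/2$. Lemma 7(iii), with $2p$ in place of $p$, gives $\|z^*Hz\|_{L^p}\le\operatorname{Tr}H+p\|H\|_2$.

### A.3 Proof of Corollary 2

**Proof.** Apply Theorem 1 with parameter $t\sqrt{7/4}$ for $\xi=F$ and $t\sqrt{5/4}$ for $\xi=2$. As $p\ge4$, the total failure probability is at most $\big((4/7)^2+(4/5)^2\big)t^{-p}<t^{-p}$.

We have $(p+1)/p\le5/4$ and $\operatorname{Tr}H\le k\|H\|_2$. Since $\frac74\cdot\frac54\,e<6$ and $(5/4)^3<2$, it follows that
$$\sqrt{7/4}\,\Delta_F\le\alpha_F\|\Sigma_\perp\|_F,\qquad\sqrt{5/4}\,\Delta_2\le\alpha_2\|\Sigma_\perp\|_F=\sqrt s\,\alpha_2\|\Sigma_\perp\|_2 .$$
Finish with $\|\Sigma_\perp T\|_\xi\le\|\Sigma_\perp\|_\xi\|T\|_2$ and $\sqrt{a^2+b^2}\le a+b$. ∎

### A.4 Proof of Proposition 3

**Proof.** (a) Take $n=p+2$, $A=\operatorname{diag}(2,1,1/n,\dots,1/n)$, and $C=I-ww^*$ with $w=(e_1-e_2)/\sqrt2$. The unit vector $u=(e_1-2e_2)/\sqrt5$ satisfies $A^*u=\sqrt{8/5}\,w$. Hence $u^*A\Omega=0$ almost surely, and
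$$\|A-PA\|_\xi\ge\|u^*(A-PA)\|_2=\|u^*A\|_2=\sqrt{8/5}.$$
Here $K_{11}=1/2$ and $\|K_{22}\|_2=1$. For $t=2$ and $\delta=0.01$, the right side of (1) tends to $1$ in both norms as $p\to\infty$.

For (b) and (c) we use the worst-case matrices of Witten and Candès [14]. Take $C=I$, $A=\operatorname{diag}(\sigma,1,\dots,1)$, and $n\ge p+2$. Let $g^*$ be the first row of $\Omega$, and let $X$ consist of the remaining rows. Then
$$\|(A-PA)e_1\|_2^2=\min_c\big\{\sigma^2(1-g^*c)^2+\|Xc\|_2^2\big\}=\frac{\sigma^2Y}{\sigma^2+Y},\qquad Y=\frac1{g^*(X^*X)^{-1}g}.$$
Given $g$, rotation invariance shows that $Y\|g\|_2^2$ is distributed as the squared distance from one column of $X$ to the span of the other $p$. So $Y\sim\chi^2_{n-p-1}/\chi^2_{p+1}$, with independent numerator and denominator.

The right side $b$ of (1) does not depend on $\sigma>1$. Letting $\sigma\to\infty$, the claim in either norm would imply
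$$\mathbf{Pr}\{Y>b^2\}\le\delta+t^{-p}.\tag{4}$$

(b) In the spectral norm, $b^2=O(\log n)$, while $Y/n$ converges in law to $1/\chi_{p+1}^2$. The left side of (4) therefore tends to $1$.

(c) For fixed $p$, $n=p+2$, and $\delta=t^{-p}$, we have $b^2=O(t\log t)$ in both norms. The chi-square density near zero gives $\mathbf{Pr}\{Y>x\}\ge c_p\,x^{-(p+1)/2}$ for $x\ge1$, with $c_p>0$. As $(p+1)/2<p$, inequality (4) fails for large $t$. ∎

### A.5 Proof of Corollary 4

**Proof.** Put $a_i=\tau_k(R_{i-1})$, and apply Theorem 1 to $R_{i-1}$ conditionally on the earlier rounds. With probability at least $1-rt^{-p}$, every round yields a matrix $B_i$ of rank at most $k$ with
$$\|R_{i-1}-B_i\|_F^2\le(1+\epsilon)a_i,\qquad\operatorname{range}(B_i)\subseteq\operatorname{range}(R_{i-1}\Omega^{(i)})\subseteq\operatorname{range}(P_i).$$
Thus $R_i=(I-P_i)(R_{i-1}-B_i)$. Weyl's inequality gives $\sigma_l(R_{i-1}-B_i)\ge\sigma_{l+k}(R_{i-1})$. Hence, for every $j\ge0$,
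$$\tau_j(R_i)\le\tau_j(R_{i-1}-B_i)\le(1+\epsilon)a_i-\sum_{l=1}^j\sigma_{l+k}^2(R_{i-1})=\tau_{j+k}(R_{i-1})+\epsilon a_i .$$
Let $b_i=a_1+\dots+a_i$. Iterating gives $a_i\le\tau_{ik}(A)+\epsilon b_{i-1}$, so $b_i\le\tau_{ik}(A)+(1+\epsilon)b_{i-1}$. Therefore $b_{r-1}\le\sum_{i<r}(1+\epsilon)^{r-1-i}\tau_{ik}(A)$. The claim follows from
$$\|R_r\|_F^2\le(1+\epsilon)a_r\le(1+\epsilon)\big(\tau_{rk}(A)+\epsilon b_{r-1}\big).\qquad∎$$

### A.6 Proof of Proposition 5

**Proof.** (a) The range of $P_1$ is a uniformly random $(k+p)$-dimensional subspace of $\operatorname{range}(A)$. So $P_1A=P_1$ and $C_2=P_1$. Then $A\Omega^{(2)}=\Omega^{(2)}$ has its columns in $\operatorname{range}(P_1)$, and $A-P_2A=A-P_1$ is a projector of rank $k-p\ge1$. Almost surely $P_1\Omega^{(1)}=A\Omega^{(1)}$ has rank $k+p$ and $V_k^*\Omega^{(2)}$ has rank $k$. These are the required rank hypotheses.

(b) The rounds are independent, so we may process the second one first. Let $P'$ project onto $\operatorname{range}(A\Omega^{(2)})$, and put $R=(I-P')A$.

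Let $A'=A-(A_{2k}-A_k)$, and let $\Pi$ project onto $\operatorname{range}(P')+\operatorname{range}(A-A')$. Then $\Pi-P'$ has rank at most $k$, and the range of $\Pi$ contains that of $A'\Omega^{(2)}$. The matrix $A'$ has the same $V_k$, $\|T\|_2$, and $\alpha_F$ as $A$. By Corollary 2 for $A'$, with probability at least $1-t^{-p}$,
$$\sqrt{\tau_k(R)}\le\|(I-\Pi)A\|_F=\|(I-\Pi)A'\|_F\le\big(1+\|T\|_2+t\alpha_F\big)\|A-A_{2k}\|_F .$$

Finally, $A-P_2A$ is the residual of $R$ after projection onto $\operatorname{range}(R\Omega^{(1)})$. Conditionally on $\Omega^{(2)}$, Theorem 1 with covariance $I$ bounds its squared norm by $(1+et^2k/p)\tau_k(R)$, except with probability $t^{-p}$. ∎

## B Probability Theory

These are the three standard scalar facts used in Appendix A.2.

**Lemma 7.** *Let $p\ge2$ be an integer, $H\succ0$, and $z$ a standard Gaussian vector. Then*

- *(i) $\gamma_p^2\ge p/e$;*
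- *(ii) $\|1/\chi_{p+1}\|_{L^p}=1/\gamma_p$;*
- *(iii) $\|z^*Hz\|_{L^{p/2}}\le\operatorname{Tr}H+p\|H\|_2$.*

**Proof.** Integrating the chi density gives $\mathbf E\chi_d^a=2^{a/2}\Gamma(\frac{d+a}2)/\Gamma(\frac d2)$ for $a>-d$. The choices $(d,a)=(1,p)$ and $(p+1,-p)$ give reciprocal values, which proves (ii).

For (i), put $m_j=\mathbf E\chi_1^j$, so that $m_{j+2}=(j+1)m_j$. The bound $m_j\ge(j/e)^{j/2}$ holds for $m_0=1$ and $m_1=\sqrt{2/\pi}$. From $j$ to $j+2$, the logarithm of its right side grows by $\frac12\int_j^{j+2}\log x\,dx$. By concavity this is at most $\log(j+1)$, so the bound holds for all $j$.

For (iii), put $f=z^*Hz$ and $q=p/2$. Gaussian integration by parts and $\|Hz\|_2^2\le\|H\|_2f$ give
$$\mathbf Ef^q=\mathbf E\operatorname{div}(f^{q-1}Hz)=\mathbf E\big[f^{q-1}\operatorname{Tr}H+(p-2)f^{q-2}\|Hz\|_2^2\big]\le\big(\operatorname{Tr}H+p\|H\|_2\big)\mathbf Ef^{q-1}.$$
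Now use $\mathbf Ef^{q-1}\le(\mathbf Ef^q)^{1-1/q}$. ∎

## C Consequences for the rSVD

For $C=I$ we have $T=0$, $H=I$, and $\eta=\|\Sigma_\perp\|_F$. Theorem 1 says that each of
$$\|A-PA\|_F^2\le\Big(1+\frac{et^2k}p\Big)\|\Sigma_\perp\|_F^2,\qquad\|A-PA\|_2^2\le\sigma_{k+1}^2+\frac{e^2t^2(k+p)}{p^2}\|\Sigma_\perp\|_F^2$$
holds with probability at least $1-t^{-p}$. The additional deviation terms in [7, Theorems 10.7 and 10.8] are absent, and $p\ge2$ suffices.

Combining (3) with the moment bound on $\|M\|_2$ also gives
$$\mathbf E\|A-PA\|_2\le\sigma_{k+1}+\frac{e\sqrt{k+p}}p\,\|\Sigma_\perp\|_F .$$
This is [7, Theorem 10.6] with the same constant and without its term $\sqrt{k/(p-1)}\,\sigma_{k+1}$.

Finally, take $q=2$ in Lemma 6 and use $\mathbf E\chi_{p+1}^{-2}=1/(p-1)$. Then (3) yields the classical bound
$$\mathbf E\|A-PA\|_F^2\le\Big(1+\frac k{p-1}\Big)\|\Sigma_\perp\|_F^2.$$
Epperly and Webber [6, Theorem 3.3] show that this factor cannot be lowered uniformly in the dimensions, so the constant in Lemma 6 is optimal.
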